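# Arbitrary Dynamics of Contrastive Divergence with Annealed Learning Rate in Fully-visible Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Wu and Wong asked whether contrastive divergence (CD), run on a fixed sample from an exponential family, converges, and how the number $m$ of MCMC transitions affects the outcome. We show that essentially any behavior can occur, even for typical samples from a correctly specified fully-visible Boltzmann Machine. Given any inward-pointing vector fields $F_2,\dots,F_M$ on a cube, we construct a machine of fixed size, with true parameter of norm $O(\log n)$, for which an i.i.d. sample of size $n$ has the following properties with probability tending to 1. The maximum likelihood estimate is consistent, and CD-1 converges to a point near the true parameter. For each $2\le m\le M$, from every initial value and almost surely, the log-odds of the modes learned by CD-$m$ follow a vector field $C^1$-close to $F_m$. In particular, the learned distribution can collapse onto each of its modes in turn forever, the mean dynamics can be chaotic, and different values of $m$ can have unrelated effects on the same sample. The order $\log n$ cannot be reduced. The proof combines a low-temperature expansion of the CD gradient with a super-martingale argument.

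## 1 Introduction

Let
$$p_\theta(x)=e^{\theta\cdot\phi(x)-\Lambda(\theta)}$$
be an exponential family, and let $X_1,\dots,X_n$ be an i.i.d. sample from $p_{\theta^*}$. The log-likelihood is concave, but its gradient contains $\nabla\Lambda(\theta)=\mathbb E_\theta\phi$, which is usually intractable. Contrastive divergence [1] replaces this expectation by an average over short Markov chains. At each iteration it draws $X_i^{(m)}\sim K_{\theta_t}^m(X_i,\cdot)$ independently, where $K_\theta$ leaves $p_\theta$ invariant, and sets
$$\theta_{t+1}=\theta_t+\eta_t\,g_{\rm cd}(\theta_t),\qquad g_{\rm cd}(\theta_t)=\frac1n\sum_{i=1}^n\left[\phi(X_i)-\phi(X_i^{(m)})\right].\tag{1}$$

MacKay [2] gave examples in which CD-1 is biased, and Yuille [3] gave sufficient conditions for convergence. For fully-visible Boltzmann Machines with random-scan Gibbs sampling, Hyvärinen [4] identified the mean of the CD-1 update as a pseudo-likelihood gradient. For Restricted Boltzmann Machines, Sutskever and Tieleman [5] showed that the update is not a gradient, and made it cycle by adding a specially designed regularizer.

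Jiang, Wu and Wong [6] separated the limit $t\to\infty$ from the limit $n\to\infty$. They raised two questions, the first of which is also listed as open in [7].

- With the sample held fixed, when does CD settle at a limit?
- Are its limit points close to $\theta^*$, and what part does $m$ play?

For fixed $\theta^*$, and for $m$ large relative to the mixing time, [6, 7] place the limit points of averaged iterates within about $n^{-1/3}$ of $\theta^*$. In those bounds $m$ enters only through a constant. Glaser, Huang and Gretton [8] obtained parametric and near-parametric rates in the same long-run regime. Since CD-1 and the exact gradient method both climb concave functions on a fully-visible machine, one might expect every intermediate $m$ to behave well too.

We show that the intermediate values of $m$ can instead realize arbitrary dynamics, independently of one another. This happens in the example of [6], with no hidden units, regularizer, misspecification or choice of initial value, and for typical samples of arbitrarily large size. The effect is of order one in total variation, although maximum likelihood is consistent on the same samples.

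The mechanism is as follows. At low temperature, moves within the modes determine every direction of $\theta$ except those that change the relative masses of the modes. Write $z$ for these remaining coordinates. They are driven only by rare excursions of the Gibbs chains. An excursion is a climb, with probability proportional to $e^{a\cdot z}$, followed by a descent whose effect on $\phi$ need not be related to $a$. In the population, the reversed excursions restore stability. Their starting points are absent from a typical sample, however, and the remaining terms can form an arbitrary sum of exponentials.

The insensitivity of local estimators to the masses of separated modes is known [9, 10]. Our question is what those masses then do. The idea of embedding arbitrary dynamics in an attracting invariant manifold goes back to Smale [11], and has been used for learning in games [12]. Our path expansion is of Freidlin–Wentzell type [13].

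Section 2 states the main result, and Section 3 constructs the machine. Section 4 describes a typical sample, and Section 5 computes the mean CD gradient on it. Sections 6 and 7 control the iterates and complete the proof. Section 8 gives three examples.

## 2 Main Result

We work under the following assumptions.

**(A1)** The model is the fully-visible Boltzmann Machine on $\{0,1\}^p$, with $\phi(x)=(x_i,\ i\le p;\ x_ix_j,\ i<j)$ and $\theta\in\mathbb R^d$, where $d=p(p+1)/2$.

**(A2)** $K_\theta$ is the random-scan Gibbs sampler. It picks a unit uniformly and flips it with probability $\sigma(\theta\cdot[\phi(x')-\phi(x)])$. Here $x'$ is the flipped state and $\sigma(y)=1/(1+e^{-y})$.

**(A3)** The learning rates are positive and deterministic, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

Iteration (1) is run on all of $\mathbb R^d$, without projection. Write $\mathbb P^{\mathbf x}$ for its law given the sample $\mathbf x$, and $q$ for the empirical distribution of $\mathbf x$. The conditional mean of $g_{\rm cd}$ is
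$$h_m(\theta)=\sum_{x,y}q(x)K_\theta^m(x,y)\,[\phi(x)-\phi(y)].\tag{2}$$
We call $\dot\theta=h_m(\theta)$ the *mean flow*.

Let $Z=[-R,R]^k$. A $C^1$ vector field $F$ on $Z$ is *inward* if $z_iF_i(z)<0$ whenever $|z_i|=R$. Its flow $\Phi_s$ then maps $Z$ into $Z$ for $s\ge0$. Given $\gamma>0$, put $s_t=\gamma\sum_{r<t}\eta_r$. A sequence $\{z_t\}$ *follows $F$ at speed $\gamma$* if it eventually lies in $Z$ and, for every $T>0$,
$$\lim_{t\to\infty}\ \max_{t':\ 0\le s_{t'}-s_t\le T}\big\|z_{t'}-\Phi_{s_{t'}-s_t}(z_t)\big\|=0 .$$
This is the notion of asymptotic pseudotrajectory in [14]. Finally, let
$$S(z)=\frac{(1,e^{z_1},\dots,e^{z_k})}{1+e^{z_1}+\dots+e^{z_k}},$$
with coordinates $S_0,\dots,S_k$.

**Theorem 2.1.** *Assume (A1), (A2), (A3). Let $k\ge1$, $M\ge2$ and $R,\delta>0$, and let $F_2,\dots,F_M$ be inward fields on $Z$. There exist a number of units $p$, disjoint sets $\mathcal M_0,\dots,\mathcal M_k\subset\{0,1\}^p$, a linear map $\Pi:\mathbb R^d\to\mathbb R^k$, speeds $\gamma_n>0$, and true parameters*
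$$\theta_n^*=\theta'+\theta''\log n,\qquad\text{with}\quad p_{\theta_n^*}(\mathcal M_i)\to\frac1{k+1},$$
*such that an i.i.d. sample $\mathbf x$ of size $n$ from $p_{\theta_n^*}$ has the following properties with probability tending to 1.*

*(a) The maximum likelihood estimate exists and lies within $n^{-1/3}$ of $\theta_n^*$.*

*(b) From every $\theta_0$, CD-1 converges $\mathbb P^{\mathbf x}$-almost surely to a point within $\delta$ of $\theta_n^*$.*

*(c) For each $2\le m\le M$, there is an inward field $\tilde F_m$ with $\|\tilde F_m-F_m\|_{C^1(Z)}<\delta$. There is also a $C^1$ embedding $\iota_m:Z\to\mathbb R^d$ that maps solutions of $\dot z=\gamma_n\tilde F_m(z)$ to solutions of the mean flow. From every $\theta_0$, $\mathbb P^{\mathbf x}$-almost surely, the sequence $z_t=\Pi(\theta_t-\theta_n^*)$ generated by CD-$m$ follows $\tilde F_m$ at speed $\gamma_n$, and*
$$\theta_t-\iota_m(z_t)\to0,\qquad \limsup_{t\to\infty}\ \max_{0\le i\le k}\big|p_{\theta_t}(\mathcal M_i)-S_i(z_t)\big|<\delta .$$

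The number $p$ is large but does not depend on $n$. The speed $\gamma_n$ is a constant times a negative power of $n$, so the theorem, like those of [6, 7], concerns the limit $t\to\infty$. It does not conflict with those results, which fix $\theta^*$ and require $m$ to be large. The next statement, proved in the Appendix, shows that growth of order $\log n$ is necessary.

**Proposition 2.2.** *Assume (A1), (A2), (A3), fix $p$ and $m$, and suppose $\|\theta_n^*\|\le(\log n)/(17\sqrt d)$. With probability tending to 1, CD-$m$ converges $\mathbb P^{\mathbf x}$-almost surely, from every $\theta_0$, to a point within $n^{-1/3}$ of $\theta_n^*$.*

## 3 Construction of the Boltzmann Machine

We first replace the target fields by sums of exponentials. The proof is in the Appendix.

**Lemma 3.1.** *There are an integer $a_0\ge1$ and vectors $f_{m,a}\in\mathbb R^k$, indexed by $2\le m\le M$ and $a\in\mathcal A=\{-a_0,\dots,a_0\}^k$, such that $G_m(z)=\sum_{a}f_{m,a}e^{a\cdot z}$ satisfies $\|G_m-F_m\|_{C^1(Z)}<\delta/3$ and*
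$$z_i\,G_{m,i}(z)<0\quad\text{whenever } |z_i|=\|z\|_\infty\ge R.\tag{3}$$

Let $b$ be an integer with $2^b\ge2ka_0$, to be fixed in Lemma 5.2. With $e_i$ the standard basis of $\mathbb R^k$, put
$$\mathcal V=\{\pm2^be_i:\ i\le k\},\qquad \mathcal L=\mathcal A\cup\{\pm2^je_i:\ 0\le j\le b,\ i\le k\}.$$
A state of the machine will be a pair $x=(u,s)$ of *core units* $u$ and *selector units* $s$. Two configurations are adjacent, and form an edge, if they differ in one unit.

**Core units.** There is a *hub* $u_0$. Every other core unit $u_j$, $1\le j\le r$, carries a label $\psi_j\in\mathcal L$. These units are of three kinds.

1. *Calibration units.* There are two for each label in $\mathcal L$.
2. *Chute units.* For each triple $g=(a,l,v)\in\mathcal A\times\{2,\dots,M\}\times\mathcal V$, there is a *long chute* of $l$ units, labelled $a,0,\dots,0,v$ in this order. For each $a\in\mathcal V$, there is a *short chute* $g=(a,1,0)$, consisting of one unit labelled $a$. We write $g=(a_g,l_g,v_g)$.
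3. *Tags.* Each chute, and each index $i\in\{1,\dots,k\}$, has its own $M+4$ units labelled $0$.

Define
$$\psi(x)=\psi(u)=u_0\sum_{j=1}^r\psi_ju_j\in\mathbb Z^k .$$
Then $\psi=\Psi^T\phi$ for a $d\times k$ matrix $\Psi$. The multiset of labels is invariant under signed permutations of coordinates. Hence $\Psi^T\Psi=\sum_j\psi_j\psi_j^T=\Gamma I$ for a scalar $\Gamma>0$.

We single out the following core configurations.

- $\Omega_0$ is the set of $u$ with $\sum_{j\ge1}u_j\le3$ and $\psi(u)=0$. It is connected.
- For a chute $g$ and $0\le i\le l_g$, the units equal to 1 in $u^{g,i}$ are the hub, the tags of $g$, and the first $i$ units of $g$.
- For $1\le i\le k$, the units equal to 1 in $u^{(i)}$ are the hub, the tags of $i$, and one calibration unit labelled $e_i$. Thus $\psi(u^{(i)})=e_i$.

Let $\Omega$ consist of $\Omega_0$, all $u^{g,0}$, and all $u^{(i)}$. Because of the tags, $u^{(i)}$ is at Hamming distance greater than $M$ from the rest of $\Omega$. Likewise, $u^{g,i}$ is at distance greater than $M$ from $\Omega\setminus\{u^{g,0}\}$. In particular,
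$$\text{points of }\Omega\text{ within distance }M\text{ of each other have the same value of }\psi.\tag{4}$$

**Contexts.** A *context* $c$ is an edge inside $\Omega_0$, an index $i\le k$, or a chute $g$. Its *base* $B_c$ is, respectively, the two ends of the edge, $\{u^{(i)}\}$, or $\{u^{g,0}\}$. The bases cover $\Omega$. Writing $t_{g,1},\dots,t_{g,l_g}$ for the units of chute $g$, put
$$Q(u)=-(2M+1)\sum_g\sum_{i=2}^{l_g}t_{g,i-1}t_{g,i},\qquad Q_*=M+1+\max|Q| .$$
For each context we define an affine function $L_c(u)$.

- For an edge or an index, $L_c=L_c^0+Q_*\operatorname{dist}(u,B_c)$. Here $L_c^0\ge0$ agrees with $-Q$ on $B_c$. It depends only on the unit that varies along the edge, or is constant in the case of an index.
- For a chute, $L_g$ is $Mt_{g,1}+2M\sum_{i\ge2}t_{g,i}$ plus $Q_*$ times the number of other core units that differ from $u^{g,0}$.

Let $V_c=Q+L_c$. A maximal run of $i$ ones in chute $g$ contributes $M+1-i$ to $V_g$ if it begins at $t_{g,1}$, and $2M+1-i$ otherwise. Therefore
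$$V_c=0\text{ on }B_c,\qquad V_g(u^{g,i})=M+1-i\ \ (1\le i\le l_g),\qquad V_c\ge M+1\text{ in all other cases}.\tag{5}$$

**Selectors and energy.** Put $J=1+\max_{c,u}|L_c(u)|$, $D=6J$ and $N=17D$. Each context has $N$ selectors $s_{c,1},\dots,s_{c,N}$. With $|s|$ the number of selectors equal to 1, define
$$E(u,s)=NQ(u)+\sum_{c,j}s_{c,j}L_c(u)+J(|s|-N)^2 .$$
This is a quadratic polynomial with integer values. Let $\mathbf 1_c$ be the selector configuration in which exactly the selectors of $c$ equal 1. Put $x^{g,i}=(u^{g,i},\mathbf 1_g)$ and $x^{(i)}=(u^{(i)},\mathbf 1_i)$. Call a state *interior* if its core lies in $\Omega$.

The number of chutes does not depend on $b$. So $r$, $J$ and $N$ are $O(b)$, and there are $O(b^3)$ contexts. The total number of units is therefore
$$p=O(b^4).\tag{6}$$

**Lemma 3.2.**

*(i) $E\ge0$ everywhere, and $E\ge N$ at non-interior states. The only zero of $E$ with core $u^{g,0}$ is $x^{g,0}$, and the only one with core $u^{(i)}$ is $x^{(i)}$.*

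*(ii) A non-interior state has $E\ge N(M+1)$ unless its core is some $u^{g,i}$, in which case $E\ge N(M+1-i)$. A non-interior neighbor of an interior state has $E\ge NM$, with equality only at the states $x^{g,1}$.*

*(iii) $E(x^{g,i})=N(M+1-i)$ for $1\le i\le l_g$. For $0\le i\le l_g$, every flip at $x^{g,i}$ that leaves $\{x^{g,0},\dots,x^{g,l_g}\}$ strictly increases $E$.*

*Proof.* Let $\nu=|s|-N$. Since $\sum s_{c,j}L_c\ge(N+\nu)\min_cL_c$ and $|L_c|\le J-1$,
$$E(u,s)\ge N\min_cV_c(u)+\nu^2 .$$
When $\nu=0$, we have $E(u,s)=\sum_{c,j}s_{c,j}V_c(u)$. All claims follow from these two facts and (5). For the second sentence of (ii), note that $u^{g,i}$ has no neighbor in $\Omega$ when $i\ge2$. ∎

The next lemma says that low-energy moves detect every direction of $\theta$ outside the range of $\Psi$.

**Lemma 3.3.** *Let $\mathcal P$ be the set of edges of $\{0,1\}^p$ with $E\le D$ at both ends. A function $v\cdot\phi$ is constant across every edge in $\mathcal P$ if and only if $v=\Psi z$ for some $z\in\mathbb R^k$.*

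*Proof.* Ends of edges in $\mathcal P$ are interior, so (4) gives the "if" part.

Conversely, suppose $f=v\cdot\phi$ is constant across these edges. For $u\in B_c$ we have $E(u,\mathbf 1_c)=0$. Flipping at most two selectors raises the energy to at most $2(J-1)+4J\le D$. Taking second differences shows that $f$ contains no product of two selectors.

The coefficient of any one selector in $f$ is then an affine function of $u$ that vanishes on $\Omega$. It is zero, since $\Omega_0$ contains the origin and all unit vectors. Thus $f$ depends only on $u$.

Every edge inside $\Omega_0$ is a context, and so gives an edge of $\mathcal P$. Since $\Omega_0$ is connected and $f(0)=0$, the function $f$ vanishes on $\Omega_0$. The points of $\Omega_0$ with $u_0=0$, together with the point where only the hub equals 1, force
$$f=u_0\sum_{j\ge1}\omega_ju_j .$$
The remaining points give $\sum_{j\in I}\omega_j=0$ whenever $|I|\le3$ and $\sum_{j\in I}\psi_j=0$.

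Sets of size one and two show that $\omega_j=\omega(\psi_j)$ for an odd function $\omega$ on $\mathcal L$. Sets of three calibration units show that $\omega(\ell+\ell')=\omega(\ell)+\omega(\ell')$ whenever $\ell,\ell',\ell+\ell'\in\mathcal L$. Every label is reached from $0$ within $\mathcal L$ by unit steps and doublings. Hence $\omega(\ell)=z\cdot\ell$ with $z_i=\omega(e_i)$, and $f=z\cdot\psi$. ∎

**The true parameter.** Let
$$\beta=\frac{\log n}{16D+1/2},\qquad \lambda=e^{-\beta D},\qquad \varepsilon=e^{-\beta NM}\le\lambda^{34}.$$
Define $\theta^*=\theta_n^*$ by
$$\theta^*\cdot\phi(x)=-\beta\,[E(x)-E(0)]+\sum_c\theta'_c\,s_{c,1},$$
where $\theta_c'=0$ for edge contexts.

As $n\to\infty$, the distribution $p^*=p_{\theta^*}$ converges to a distribution $\pi$ on the zeros of $E$. Among these zeros, the selectors of a chute $g$ or an index $i$ are used only by $x^{g,0}$ or $x^{(i)}$, respectively. The remaining biases $\theta_c'$ can therefore give these states any positive masses with sum less than 1. We take $\pi(x^{(i)})=1/(k+1)$, and choose $\pi_g=\pi(x^{g,0})$ in Lemma 5.2.

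The modes are $\mathcal M_0=\{\psi=0\}$ and $\mathcal M_i=\{\psi=e_i\}$. We use the coordinates
$$\theta=\theta^*+\Psi z+w,\qquad \Psi^Tw=0,$$
so that $z=\Pi(\theta-\theta^*)$ with $\Pi=\Psi^T/\Gamma$. Since $p_\theta\propto p^*e^{z\cdot\psi+w\cdot\phi}$,
$$p_\theta(\mathcal M_i)\to S_i(z)\quad\text{as } n\to\infty\text{ and }w\to0,\text{ uniformly in }z\in Z.\tag{7}$$

From now on, positive constants $c,C$ may depend on the machine and its biases, but not on $n$ or the sample. For example, $ce^{-\beta E}\le p^*\le Ce^{-\beta E}$.

## 4 Conditioning on a Typical Data Sample

**Lemma 4.1.** *With probability tending to 1,*
$$\|q-p^*\|_1\le\lambda^7,\qquad \tfrac12p^*\le q\le2p^*\ \text{ on }\{E\le16D\},\qquad q=0\ \text{ on }\{E>16D\}.\tag{8}$$

*Proof.* The state space is fixed, so $\|q-p^*\|_1=O_{\mathbb P}(n^{-1/2})$, and $n^{-1/2}\le\lambda^8$. The energy is an integer. Hence $np^*(x)\ge ce^{\beta/2}$ if $E(x)\le16D$, and $np^*(x)\le Ce^{-\beta/2}$ otherwise. Apply Chebyshev's inequality in the first case and Markov's inequality in the second. ∎

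For the rest of the proof of Theorem 2.1, $n$ is large and the sample satisfies (8). All estimates are uniform over such samples. Since $N>16D$, every data point is interior.

The sample contains the ends of all edges in $\mathcal P$, and all the states $x^{g,0}$. Lemma 3.3 and the short chutes therefore give
$$\operatorname{span}\{\phi(y)-\phi(x):\ q(x)>0,\ y\text{ adjacent to }x\}=\mathbb R^d.\tag{9}$$

## 5 Mean CD Gradient under $\mathbb P^{\mathbf x}$

The descent along a chute of length $l$ is described by a Markov chain $Y_s$ on $\{0,\dots,l\}$ with $Y_0=1$. It moves from $1$ to $0$ with probability $1/p$, and from $i$ to $i+1$ with probability $1/p$ for $1\le i<l$. Otherwise it stays in place. Put
$$\alpha_{m,l}=\frac1p\sum_{s=0}^{m-1}\mathbb P(Y_s\ge1),\qquad \alpha'_{m,l}=\frac1p\sum_{s=0}^{m-1}\mathbb P(Y_s=l).$$
For $m\le M$ these numbers lie in $[0,1]$, and
$$\alpha_{m,l}>0,\qquad \alpha_{1,l}=1/p,\qquad \alpha'_{m,l}=0\ \text{ for } m<l,\qquad \alpha'_{l,l}=p^{-l}.\tag{10}$$

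**Lemma 5.1.** *Let $1\le m\le M$. The following hold on every fixed bounded set of $(z,w)$.*

*(i) $\varepsilon^{-1}\Psi^Th_m$ converges in $C^1$ to a smooth function $H_m(z,w)$, and*
$$H_m(z,0)=-\sum_g\pi_g\,e^{a_g\cdot z}\big(\alpha_{m,l_g}a_g+\alpha'_{m,l_g}v_g\big).\tag{11}$$

*(ii) $\partial_zh_m$ and $\partial_w\partial_zh_m$ are $O(\varepsilon)$.*

*Proof.* A *history* consists of a starting state $x_0$ in the sample, $m$ chosen units, and $m$ decisions to accept or reject the flip. Its probability is $q(x_0)p^{-m}$ times $m$ factors of the form $\sigma(-\beta j+y)$. Here $y$ is an affine function of $(z,w)$ that does not depend on $n$. The integer $j$ is the proposed change of $E$ if the flip is accepted, and minus that change if it is rejected.

As $\beta\to\infty$,
$$e^{\beta j_+}\sigma(-\beta j+y)\ \to\ \begin{cases}e^y,&j>0,\\ \sigma(y),&j=0,\\ 1,&j<0,\end{cases}$$
locally uniformly with all derivatives in $y$. Define the *cost* of a history as $E(x_0)+\sum j_+$. Its probability, and the derivatives of that probability, are $O(e^{-\beta\cdot{\rm cost}})$. The cost is at least the energy of every state visited.

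(i) The vector $\Psi^Th_m$ is the expectation of $\psi(x_0)-\psi(x_m)$. By (4), only histories that leave the interior contribute. By Lemma 3.2(ii), they cost at least $NM$. Those of larger cost contribute $O(e^{-\beta}\varepsilon)$.

If the cost equals $NM$, the first exit is a step from some $x^{g,0}$ to $x^{g,1}$. This step alone costs $NM$, so the start and all other steps cost nothing. Since $x^{g,0}$ has no neighbor of energy zero, the history starts there and stays until the exit.

At $w=0$, the exit step has probability $(1+o(1))\varepsilon e^{a_g\cdot z}/p$. By Lemma 3.2(iii), the subsequent steps of zero cost have, in the limit, the law of $x^{g,Y_s}$. Moreover,
$$\psi(x^{g,i})=a_g\,\mathbb I(i\ge1)+v_g\,\mathbb I(i=l_g).$$
Summing over the number $s$ of steps after the exit, and using $q(x^{g,0})\to\pi_g$, gives (11).

(ii) Histories that leave the interior contribute $O(\varepsilon)$. In any other history, (4) shows that a factor depends on $z$ only if it rejects a move from an interior state $x$ to a non-interior state $x'$. Every derivative of such a factor is $O(e^{-\beta|E(x')-E(x)|})$. The cost accumulated before it is at least $E(x)$. Each differentiated term is therefore $O(e^{-\beta E(x')})=O(\varepsilon)$. ∎

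We can now finish the construction.

**Lemma 5.2.** *The integer $b$, the masses $\pi_g$ and a number $\tau>0$ can be chosen so that $\hat F_m=H_m(\cdot,0)/\tau$ has the following properties. For $2\le m\le M$, it satisfies (3) and $\|\hat F_m-F_m\|_{C^1(Z)}<2\delta/3$. For $m=1$, it satisfies $z_i\hat F_{1,i}(z)<0$ whenever $z_i\ne0$.*

*Proof.* Give each short chute the mass $\tau\kappa$, with $\kappa>0$. Give the long chute $(a,l,\pm2^be_i)$ the mass $\tau(1\pm\xi_{a,l,i})$, where $\xi_{a,l}\in\mathbb R^k$. Then (11) becomes
$$\hat F_m(z)=-\sum_{a\in\mathcal A}e^{a\cdot z}\sum_{l=2}^M\big(2k\,\alpha_{m,l}\,a+2^{b+1}\alpha'_{m,l}\,\xi_{a,l}\big)-\kappa\,\alpha_{m,1}2^{b+1}\big(\sinh 2^bz_i\big)_{i\le k}.\tag{12}$$
For each $a$, solve
$$2^{b+1}\sum_{l=2}^M\alpha'_{m,l}\,\xi_{a,l}=-f_{m,a}-2k\sum_{l=2}^M\alpha_{m,l}\,a,\qquad m=2,\dots,M.$$
The right side is bounded independently of $b$. By (10), the matrix $(\alpha'_{m,l})$ is triangular with determinant $\prod_{l=2}^Mp^{-l}$. By Cramer's rule and (6), its inverse is bounded by a polynomial in $b$. We can therefore fix $b$ so large that all $|\xi_{a,l,i}|<1$. The masses are then positive.

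For $m\ge2$, the first term of (12) is now $G_m$. The second term preserves (3), and its $C^1(Z)$ norm is below $\delta/3$ for small $\kappa$. Choose $\tau$ so small that $\sum_g\pi_g<1/(k+1)$.

For $m=1$, the first term is $-2k(M-1)p^{-1}\sum_aae^{a\cdot z}$. Pairing $a_i$ with $-a_i$ shows that its $i$-th coordinate has the sign of $-z_i$. The same is true of the second term. ∎

Set $\gamma_n=\varepsilon\tau/\Gamma$. Lemma 5.1 says that $\gamma_n^{-1}\Pi h_m$ converges in $C^1$ on bounded sets, and that the limit equals $\hat F_m(z)$ at $w=0$.

## 6 Drift Inequalities and a Super-martingale under $\mathbb P^{\mathbf x}$

To allow every initial value, we need two drift inequalities that hold on unbounded sets. The first is a perturbation of the classical positivity of entropy production for reversible chains. It does not use the construction of Section 3.

**Lemma 6.1.** *Let $\theta^*$ be any parameter, $p^*=p_{\theta^*}$, and $q$ any distribution. Let $\mathcal P$ be a set of edges at whose ends $p^*\ge\lambda_0$ and $q\ge p^*/2$. Put $|v|_{\mathcal P}=\max_{\{x,y\}\in\mathcal P}|v\cdot(\phi(x)-\phi(y))|$. Then, for all $v\in\mathbb R^d$,*
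$$v\cdot h_m(\theta^*+v)\le-c\lambda_0\min\big(|v|_{\mathcal P},|v|_{\mathcal P}^2\big)+C(1+\|\theta^*\|)\,\|q-p^*\|_1.\tag{13}$$
*There is also a symmetric matrix $A$ with $v^TAv\ge c\lambda_0|v|_{\mathcal P}^2$ for all $v$, such that*
$$\|h_m(\theta^*)\|\le C\|q-p^*\|_1,\qquad \|\nabla h_m(\theta^*+v)+A\|\le C\big(\|v\|+\|q-p^*\|_1\big).\tag{14}$$
*The constants depend only on $p$ and $m$.*

*Proof.* Write $K=K^m_{\theta^*+v}$, $\zeta=q-p^*$ and $\Delta=v\cdot(\phi(y)-\phi(x))$. Reversibility gives
$$p^*(y)K(y,x)=e^{-\Delta}p^*(x)K(x,y).$$
In (2), group $(x,y)$ with $(y,x)$, and order each pair so that $\Delta\ge0$. The pair contributes to $-v\cdot h_m$ the amount
$$\Delta(1-e^{-\Delta})\,q(x)K(x,y)+\Delta e^{-\Delta}K(x,y)\,\zeta(x)-\Delta K(y,x)\,\zeta(y).$$
Since $K(y,x)\le\min(1,e^{\sqrt d\|\theta^*\|-\Delta})$, we have $\Delta K(y,x)\le1+\sqrt d\|\theta^*\|$. The last two terms therefore give the error in (13).

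The first term is nonnegative. For an edge in $\mathcal P$, consider the event that the same unit is chosen $m$ times. Since $\Delta\ge0$, it gives
$$K(x,y)\ge p^{-m}\frac{p^*(y)}{p^*(x)+p^*(y)}.$$
Hence $q(x)K(x,y)\ge p^{-m}\lambda_0/4$, and (13) follows.

Let $h^*$ be (2) with $p^*$ in place of $q$. For every $\theta$, we have $\sum_xp_\theta(x)(I-K_\theta^m)\phi(x)=0$. This identity and its derivative at $\theta^*$ give $h^*(\theta^*)=0$ and $\nabla h^*(\theta^*)=-A$, where
$$A=\frac12\sum_{x,y}p^*(x)K^m_{\theta^*}(x,y)\,(\phi(x)-\phi(y))(\phi(x)-\phi(y))^T .$$
The same edge estimate bounds $v^TAv$ from below. The first two derivatives of $K_\theta^m$ are bounded uniformly in $\theta$, which gives (14). ∎

We return to our machine, where we may take $\lambda_0=c\lambda$. Lemma 3.3 gives $|\Psi z+w|_{\mathcal P}\ge c\|w\|$. Put $\rho=\lambda^2$. The error in (13) is $O(\beta\lambda^7)$, so
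$$(\theta-\theta^*)\cdot h_m(\theta)\le-c\lambda^5\qquad\text{whenever }\|w\|\ge\rho/2,\text{ for every }z.\tag{15}$$

The second inequality controls $z$.

**Lemma 6.2.** *There is $R_1$, independent of $n$, such that $\Psi z\cdot h_m(\theta)<0$ whenever $1\le m\le M$, $\|w\|\le1$ and $\|z\|_\infty\ge R_1$.*

*Proof.* Put $\mu=2^b\|z\|_\infty$, and assume $\mu\ge1$. With $\Delta(x,y)=z\cdot(\psi(y)-\psi(x))$,
$$-\Psi z\cdot h_m(\theta)=\sum_{x,y}q(x)K_\theta^m(x,y)\,\Delta(x,y).\tag{16}$$
Some short chute $g$ has $a_g\cdot z=\mu$. The term for the pair $(x^{g,0},x^{g,1})$ is at least
$$c\mu\,\sigma(-\beta NM+\mu-C)\ge c\,\Xi,\qquad\text{where }\Xi=\mu\min(1,\varepsilon e^\mu).$$

We compare the negative terms with $\Xi$. Reversibility and $q\le2p^*$ give, for every $s\ge0$,
$$q(x)K_\theta^s(x,y)\le Cp^*(y)\,e^{\Delta(x,y)}.\tag{17}$$
Consider a negative term of (16). By (4), $y$ is not interior. By (17), the term has absolute value at most $Cp^*(y)$. If $E(y)\ge NM$, this is at most $C\varepsilon\le C\Xi/\mu$.

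Otherwise, Lemma 3.2(ii) shows that the core of $y$ is $u^{g,i}$ for a long chute $g$. Then the core of $x$ is $u^{g,0}$. The chain must visit a state $y'$ whose core is adjacent to $u^{g,0}$, and there are two cases.

- If that core is $u^{g,1}$, then $p^*(y')\le C\varepsilon$ and $\Delta(x,y')=a_g\cdot z\le\mu/2$.
- For any other adjacent core, $p^*(y')\le C\varepsilon e^{-\beta}$ and $\Delta(x,y')\le\mu$.

Sum (17) over these $y'$ and over $s\le m$, and use $|\Delta(x,y)|\le C\mu$. The term has absolute value at most $C\mu\varepsilon e^\mu(e^{-\mu/2}+e^{-\beta})$. Its absolute value is also at most $Cp^*(y)\le Ce^{-\beta}$. Together these give the bound $C(e^{-\mu/2}+e^{-\beta})\Xi$.

Thus (16) is at least $[c-C(\mu^{-1}+e^{-\mu/2}+e^{-\beta})]\,\Xi$. This is positive for large $\mu$ and $n$. ∎

We pass from drift to the iterates by a standard super-martingale argument, as in [15].

**Lemma 6.3.** *Let $U$ be smooth with bounded Hessian, and let $U(\theta)\to\infty$ as $\|\theta\|\to\infty$. If $\nabla U\cdot h_m<0$ on $\{U\ge U_0\}$, then $\limsup_tU(\theta_t)\le U_0$, $\mathbb P^{\mathbf x}$-almost surely, for every $\theta_0$.*

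*Proof.* Let $\chi_0$ be smooth, convex and nonnegative, zero exactly on $(-\infty,U_0]$, and affine on $[U_0+1,\infty)$. Then $\bar U=\chi_0\circ U$ has bounded Hessian, and $\nabla\bar U\cdot h_m\le0$ everywhere. Since $g_{\rm cd}$ is bounded, Taylor's formula shows that
$$\bar U(\theta_t)+\sum_{s<t}\eta_s\,|\nabla\bar U\cdot h_m|(\theta_s)+C_U\sum_{s\ge t}\eta_s^2$$
is a nonnegative super-martingale for some constant $C_U$.

Hence $\bar U(\theta_t)$ converges, and the middle series is finite. If the limit were positive, $\theta_t$ would eventually stay in a compact set on which $|\nabla\bar U\cdot h_m|$ is bounded away from zero. This contradicts $\sum_t\eta_t=\infty$. ∎

## 7 Limiting Dynamics of $\theta_t$ under $\mathbb P^{\mathbf x}$

We use two published results.

**Limit sets** [14, Sections 4 and 5]. Under (A3), a recursion with smooth mean field and bounded martingale noise has the following property almost surely. If the iterates are bounded, their set of limit points is nonempty, compact, and a union of complete orbits of the mean flow. Also, if a sequence follows a field, its limit set is internally chain transitive for that field. It therefore lies in any attractor whose basin it meets.

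**Global center manifold** [16]. Consider
$$\dot z=f_1(z,w),\qquad \dot w=-A_0w+f_2(z,w),$$
where $A_0$ is symmetric with eigenvalues at least $\lambda_0>0$. Let $f=(f_1,f_2)$ be smooth and compactly supported, with $\operatorname{Lip}(f)/\lambda_0$ below a small absolute constant. Then the complete orbits with bounded $w$ fill the graph of a $C^1$ map $W$ on $\mathbb R^k$, and
$$\|W\|\le\sup\|f_2\|/\lambda_0,\qquad \|\nabla W\|\le4\operatorname{Lip}(f)/\lambda_0 .$$
The constants are uniform in $A_0$. Indeed, the Lyapunov–Perron map uses only $\|e^{-sA_0}\|\le e^{-\lambda_0s}$, and contracts by the factor $4\operatorname{Lip}(f)/\lambda_0$ in the supremum norm with weight $e^{-\lambda_0|s|/2}$.

**Lemma 7.1.** *Let $2\le m\le M$. From every $\theta_0$, the iterates are $\mathbb P^{\mathbf x}$-almost surely bounded, and all their limit points satisfy $\|w\|<\rho/2$ and $\|z\|_\infty<R$. For $m=1$, the same holds with any fixed $R'>0$ in place of $R$.*

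*Proof.* Let $\chi$ be smooth and convex, with $\chi=0$ on $[0,\rho^2/4]$ and $\chi'=1$ on $[\rho^2,\infty)$. Put $U=\Gamma\|z\|^2+\chi(\|w\|^2)$. Then
$$\tfrac12\nabla U\cdot h_m=(1-\chi')\,\Psi z\cdot h_m+\chi'\,(\theta-\theta^*)\cdot h_m .$$
By (15) and Lemma 6.2, this is negative outside $\{\|z\|_\infty\le R_1,\ \|w\|\le\rho\}$. So Lemma 6.3 applies with $U_0=\Gamma kR_1^2+1$. The limit set $\mathcal K$ is therefore compact and invariant, and it lies in a bounded set of $(z,w)$ that does not depend on $n$.

On that bounded set, $\Psi z\cdot h_m=O(\varepsilon)$ by Lemma 5.1. So (15) gives $w\cdot h_m<0$ whenever $\|w\|\ge\rho/2$. At a point of $\mathcal K$ that maximizes $\|w\|$, invariance forces $w\cdot h_m=0$. Hence $\|w\|<\rho/2$ on $\mathcal K$.

Now take a point of $\mathcal K$ that maximizes $\|z\|_\infty$, and an index with $|z_i|=\|z\|_\infty$. Invariance forces $(\Pi h_m)_i=0$ there. Since $\rho\to0$, we have $\gamma_n^{-1}\Pi h_m=\hat F_m(z)+o(1)$ uniformly on $\mathcal K$. For large $n$, the sign conditions in Lemma 5.2 and compactness exclude $\|z\|_\infty\ge R$. When $m=1$, they exclude $\|z\|_\infty\ge R'$. ∎

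*Proof of Theorem 2.1.* (a) For $\|\theta-\theta^*\|\le1$, we have $p_\theta\ge c\lambda$ on $\{E\le D\}$. If $v\cdot\phi$ is constant on this set, then $v=\Psi z$ by Lemma 3.3, and comparing the modes gives $z=0$. Hence $\nabla^2\Lambda(\theta)=\operatorname{Cov}_\theta\phi\succeq c\lambda I$ on this ball.

The average log-likelihood is concave, and its gradient at $\theta^*$ is $O(\lambda^7)$. It therefore has a maximizer within $C\lambda^6=o(n^{-1/3})$ of $\theta^*$.

(b) As observed in [4], $h_1$ is the gradient of
$$\frac1p\sum_xq(x)\sum_{y\text{ adjacent to }x}\log\sigma\big(\theta\cdot[\phi(x)-\phi(y)]\big).$$
By (9), this function is strictly concave. On the compact invariant set $\mathcal K$, its maximum and minimum are attained only at critical points. So $\mathcal K$ consists of its unique critical point. By Lemma 7.1 with $R'$ small, this point lies within $\delta$ of $\theta^*$.

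(c) Let $P$ be the orthogonal projection onto $\ker\Psi^T$, and let $A_0$ be the restriction of $PA$ to that space. By Lemma 6.1, $A_0\succeq c\lambda I$. The mean flow takes the form in the center manifold theorem, with
$$f_1=\Pi h_m,\qquad f_2=Ph_m+A_0w .$$

Consider the region $\|z\|_\infty\le R+2$, $\|w\|\le2\rho$. There Lemma 5.1 shows that $f_1$ and $h_m(z,w)-h_m(0,w)$ are $O(\varepsilon)$ in $C^1$. Together with (14), this gives
$$\|f_2\|=O(\lambda^4),\qquad \|\nabla f_2\|=O(\lambda^2).$$
Multiply $f$ by a smooth cutoff supported in this region, equal to 1 on $\{\|z\|_\infty\le R+1,\ \|w\|\le\rho\}$, and with gradient $O(1/\rho)$. The product has Lipschitz constant $O(\lambda^2)$. The center manifold theorem gives a map $W_m$ with
$$\|W_m\|=O(\lambda^3)<\rho,\qquad \|\nabla W_m\|=O(\lambda).$$
Over $Z$, its graph lies where the cutoff equals 1.

Define
$$\iota_m(z)=\theta^*+\Psi z+W_m(z),\qquad \tilde F_m(z)=\gamma_n^{-1}\,\Pi h_m(\iota_m(z)).$$
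By Lemma 5.1 and the chain rule, $\tilde F_m\to\hat F_m$ in $C^1(Z)$. So for large $n$, the field $\tilde F_m$ is inward and within $\delta$ of $F_m$. Invariance of the graph shows that $\iota_m$ maps solutions to solutions.

By Lemma 7.1, $\mathcal K$ consists of bounded complete orbits on which the cutoff equals 1. So $\mathcal K$ lies on the graph, over the interior of $Z$. It follows that $z_t\in Z$ eventually and that $\theta_t-\iota_m(z_t)\to0$. Consequently,
$$z_{t+1}=z_t+\eta_t\gamma_n\big[\tilde F_m(z_t)+o(1)\big]+\eta_t\,\Pi\big[g_{\rm cd}(\theta_t)-h_m(\theta_t)\big]\qquad(t\to\infty).$$
The last terms are the increments of an $L^2$-bounded martingale, so their series converges almost surely. Gronwall's inequality now shows that $z_t$ follows $\tilde F_m$ at speed $\gamma_n$. The statement about $p_{\theta_t}(\mathcal M_i)$ follows from (7). ∎

## 8 Examples: Cycling, Wrong Limits and Chaos

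In each example, $M\ge2$ is arbitrary, the conclusions hold with probability tending to 1 over the sample, and parts (a) and (b) of Theorem 2.1 remain in force.

**Corollary 8.1 (rotating mode collapse).** *Let $\eta_t=\eta_0(t+1)^{-\vartheta}$ with $1/2<\vartheta\le1$. There is a machine with three modes, each of true mass tending to $1/3$, with the following property. For every $2\le m\le M$ and every $\theta_0$, the limit set of CD-$m$ is $\mathbb P^{\mathbf x}$-almost surely a closed curve, and*
$$\limsup_{t\to\infty}p_{\theta_t}(\mathcal M_i)>0.99\qquad\text{for each } i=0,1,2.$$

*Proof.* Take $k=2$, $R=20$ and
$$F_m(z)=(1-\|z\|^2/100)\,z+(-z_2,z_1).$$
This field is inward. It has a hyperbolic source at the origin and a hyperbolic cycle $\|z\|=10$, which attracts every other point of $Z$. This phase portrait persists under small $C^1$ perturbations. For small $\delta$, the limit set of $z_t$ is therefore the source or the cycle of $\tilde F_m$.

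In the first case, $\theta_t$ converges to a linearly unstable zero of $h_m$. By Pemantle's theorem [17], this has probability zero for the stated learning rates, provided the noise is bounded and
$$\mathbb E^{\mathbf x}\big[(v\cdot(g_{\rm cd}(\theta)-h_m(\theta)))_+\big]$$
is bounded away from zero over unit vectors $v$ and over $\theta$ near that zero. By (9), $v\cdot g_{\rm cd}$ is nondegenerate for every $v\ne0$. The lower bound follows by compactness.

So the limit set is the cycle. Each of $S_0,S_1,S_2$ exceeds $0.998$ somewhere on the circle $\|z\|=10$, which gives the last claim for small $\delta$. ∎

The next example also covers the estimate $\bar\theta_t=\sum_{s\le t}\eta_s\theta_s/\sum_{s\le t}\eta_s$ studied in [6].

**Corollary 8.2 (arbitrary dependence on $m$).** *Let $P_2,\dots,P_M$ be positive probability vectors on $\{0,\dots,k\}$, and let $\delta'>0$. There is a machine such that, for each $2\le m\le M$ and every $\theta_0$, both $\theta_t$ and $\bar\theta_t$ converge $\mathbb P^{\mathbf x}$-almost surely to a parameter whose mode masses are within $\delta'$ of $P_m$.*

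*Proof.* Write $P_m=S(z^{(m)})$. Take $R>\max_m\|z^{(m)}\|_\infty$ and $F_m(z)=z^{(m)}-z$. For small $\delta$, the flow of $\tilde F_m$ contracts $Z$ to a single point near $z^{(m)}$. So $\theta_t$ converges, and its weighted averages have the same limit. ∎

For instance, CD-1, CD-2 and maximum likelihood can all recover the mode masses, while CD-4 on the same sample puts 99% of the mass on one mode.

**Corollary 8.3 (chaos).** *Let a smooth Anosov flow on a compact manifold be given, such as the geodesic flow of a compact hyperbolic surface. There is a machine such that, for every $2\le m\le M$, the mean flow on $\iota_m(Z)$ has a hyperbolic attractor that is orbit equivalent to the given flow.*

*Proof.* Embed the manifold in the interior of a cube. Extend its vector field so that it strongly contracts the normal directions in a tubular neighborhood and is inward on the cube. The manifold is then a hyperbolic attractor. Hyperbolic attractors persist, up to orbit equivalence, under small $C^1$ perturbations [18, Chapter 18]. Apply Theorem 2.1(c). ∎

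## References

[1] G. E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation* 14, 2002.

[2] D. MacKay. Failures of the one-step learning algorithm. Technical note, 2001.

[3] A. Yuille. The convergence of contrastive divergences. *Advances in Neural Information Processing Systems* 17, 2005.

[4] A. Hyvärinen. Consistency of pseudolikelihood estimation of fully visible Boltzmann machines. *Neural Computation* 18, 2006.

[5] I. Sutskever and T. Tieleman. On the convergence properties of contrastive divergence. *AISTATS*, 2010.

[6] B. Jiang, T.-Y. Wu and W. H. Wong. Convergence of contrastive divergence with annealed learning rate in exponential family. arXiv:1605.06220, 2016.

[7] B. Jiang, T.-Y. Wu, Y. Jin and W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics* 46, 2018.

[8] P. Glaser, K. H. Huang and A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024. arXiv:2510.13438.

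[9] L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. Preprint, 2020.

[10] F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.

[11] S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology* 3, 1976.

[12] G. P. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

[13] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[14] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[15] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[16] A. Vanderbauwhede. Centre manifolds, normal forms and elementary bifurcations. *Dynamics Reported* 2, 1989.

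[17] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 1990.

[18] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

## 9 Appendix

### Proof of Lemma 3.1

The map $z\mapsto(e^{z_1},\dots,e^{z_k})$ is a diffeomorphism from $Z$ onto a box, and polynomials are dense in $C^1$ of a box. So there is an inward field $G$, polynomial in the $e^{z_i}$, within $\delta/6$ of $F_m$ in $C^1(Z)$.

By compactness, there is $\kappa>0$ such that $z_iG_i(z)<0$ whenever $R\le|z_i|=\|z\|_\infty\le R+2\kappa$. Put
$$G_{m,i}(z)=G_i(z)-\left(\frac{\sinh z_i}{\sinh(R+\kappa)}\right)^{2j+1}.$$
The subtracted term has the sign of $z_i$, and tends to zero in $C^1(Z)$ as $j\to\infty$.

When $|z_i|=\|z\|_\infty\ge R+2\kappa$, its absolute value is at least $e^{(2j+1)(\|z\|_\infty-R-\kappa)}$. For large $j$, this exceeds $|G_i(z)|\le Ce^{C\|z\|_\infty}$ throughout that region. Hence (3) holds.

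Each $G_m$ is a finite sum of exponentials with integer exponent vectors. Take $a_0$ large enough that $\mathcal A$ contains all of them. ∎

### Proof of Proposition 2.2

Put $\lambda=n^{-1/16}$. For large $n$,
$$\min_xp^*(x)\ge2^{-p}e^{-\sqrt d\,\|\theta_n^*\|}\ge\lambda .$$
With probability tending to 1, $\|q-p^*\|_1\le\lambda^7$, and hence $q\ge p^*/2$. Apply Lemma 6.1 with $\mathcal P$ the set of all edges, for which $|\cdot|_{\mathcal P}$ is a norm.

By (13), $(\theta-\theta_n^*)\cdot h_m(\theta)<0$ whenever $\|\theta-\theta_n^*\|\ge\lambda^2$. Lemma 6.3, applied to $U=\|\theta-\theta_n^*\|^2$, places the limit set in the ball of radius $\lambda^2$ about $\theta_n^*$.

On this ball, (14) gives $v^T\nabla h_m\,v\le-c\lambda\|v\|^2$. Orbits that remain in the ball therefore approach one another at a uniform exponential rate. A compact invariant set in the ball is thus a single zero $\tilde\theta$ of $h_m$. The same inequality gives
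$$c\lambda\|\tilde\theta-\theta_n^*\|\le\|h_m(\theta_n^*)\|\le C\lambda^7 .$$
So $\|\tilde\theta-\theta_n^*\|\le Cn^{-3/8}<n^{-1/3}$ for large $n$. ∎
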